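# Kinetic Langevin Monte Carlo with shared noise: Can the random midpoints be averaged out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the usual analysis of the randomized midpoint method for the kinetic Langevin diffusion, the leading error term is a sum of variances created by the random midpoints. We ask whether it can be removed by running several copies of the method along one Brownian path, with independent midpoints, and averaging their final positions. For smooth strongly log-concave targets on $\mathbb R^p$ with bounded condition number, we determine the worst-case pathwise error of this average up to constants. With $N$ copies and normalized step-size $\eta$, it is
$$\alpha/\sqrt N+\min(\alpha,\alpha^{3/2}),\qquad \alpha=\sqrt{p\eta^3}.$$
In fixed dimension, averaging therefore raises the strong order from $3/2$ to exactly $9/4$, with no condition on third derivatives. When $p\eta^3$ is large, it gains nothing, because a nonlinear gradient can turn the fluctuations into a shift of the mean. In that regime we also find the sharp dependence on the condition number.

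## 1 Introduction

Many algorithms for sampling from a density $\pi\propto e^{-f}$ discretize a Langevin diffusion. The randomized midpoint method (RKLMC) of Shen and Lee (2019) does so by evaluating the gradient at a uniformly distributed time inside each step. Its ergodic properties were studied by He et al. (2020), and its strong order $3/2$ is optimal for a given total number of gradient evaluations (Cao et al., 2021).

Yu, Karagulyan and Dalalyan (2023) obtained explicit error bounds for this method. Their proof splits each iterate into its average over the latest midpoint and a centered remainder. The remainders produce the leading term, of order $h^{3/2}$ in the step-size, while the averages contribute only a term of order $h^3$.

This suggests turning the proof device into a procedure. Fix the Brownian path, run the whole chain several times with new midpoints, and average the results. The replicas never exchange information, unlike the processors in the parallel midpoint methods of Yu and Dalalyan (2024). How close is their average to the diffusion? The one-step analysis does not answer this, since a centered error need not stay centered after passing through $\nabla f$.

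We have not found this question in the literature. The closest analogue we know is the bias of averaged constant-step stochastic gradient descent (Dieuleveut et al., 2020). Farell (2026) also couples the noises of parallel Langevin chains, with the different aim of reducing the variance of ensemble estimators. Our contributions are the following.

- Theorem 1 bounds the error of one replica. It removes from the known bound the term carrying an extra factor $\sqrt\kappa$, where $\kappa$ is the condition number, and the $\kappa$-dependent restriction on the step-size. The same argument gives the rate $\kappa/\varepsilon$ conjectured by Yu et al. (2023) for the Euler discretization.
- Theorem 2 shows that the average of many replicas has strong order $9/4$, assuming only bounds on the Hessian.
- Theorem 3 shows that this exponent and the accompanying power of the dimension are sharp. In high dimension, it shows that the error in the mean alone can be as large as the bound of Theorem 1.

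**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|_j=(\mathbb E|X|^j)^{1/j}$, and $\mathsf W_2$ for the Wasserstein-2 distance. The letters $c,C$ denote positive universal constants that may change from line to line. We set $t_k=kh$.

## 2 Understanding the error of the randomized midpoint method: one replica

The following condition is in force throughout, and $\kappa=M/m$.

**Assumption 1.** The potential $f:\mathbb R^p\to\mathbb R$ is twice differentiable, with $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ for some $0<m\le M$.

We use the parametrization of Yu et al. (2023) for the kinetic Langevin diffusion:
$$\mathrm dL_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\gamma\big(V_t+\nabla f(L_t)\big)\,\mathrm dt+\sqrt2\,\gamma\,\mathrm dW_t .\tag{1}$$
It is started from its invariant law $\pi\otimes\mathcal N_p(0,\gamma\mathbf I_p)$. To write the algorithm, put
$$\mathbf E_r(\theta,v)=\Big(\theta+\tfrac{1-e^{-\gamma r}}{\gamma}v,\ e^{-\gamma r}v\Big),\qquad \mathbf B_rg=\gamma\mathbf E_r(0,g),\qquad \Xi_k(r)=\sqrt2\int_0^r\mathbf B_{r-s}\,\mathrm dW_{t_k+s}.$$
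Given $Z_k=(\vartheta_k,v_k)$, one iteration of RKLMC has two stages.

1. For $0\le r<h$, define the predictor $Y_{t_k+r}$ as the position component of
$$\mathbf E_rZ_k-\int_0^r\mathbf B_{r-s}\nabla f(\vartheta_k)\,\mathrm ds+\Xi_k(r).$$
2. Draw $U_k$ uniformly in $[0,1)$, independently of everything else, and set
$$Z_{k+1}=\mathbf E_hZ_k-h\,\mathbf B_{h-U_kh}\nabla f(Y_{t_k+U_kh})+\Xi_k(h).$$

The Euler discretization (KLMC) instead takes for $Z_{k+1}$ the vector displayed in the first stage, with $r=h$. We always let $v_0=V_0$ be independent of $(\vartheta_0,L_0)$, and we assume $\|\vartheta_0\|_4<\infty$. The results involve the two quantities
$$\sigma=(\gamma h)^{3/2}\sqrt{p/m},\qquad \alpha=(\gamma h)^{3/2}\sqrt p .$$

**Theorem 1.** *There are universal constants $c_1,\eta_0>0$ such that, if $\gamma\ge2M$ and $\gamma h\le\eta_0$, then RKLMC satisfies*
$$\|\vartheta_n-L_{nh}\|_j\le Ce^{-c_1mnh}\|\vartheta_0-L_0\|_j+C\sigma,\qquad j\in\{2,4\},\ n\ge0 .$$
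*For KLMC, the same inequality holds with $\gamma h\sqrt{p/m}$ in place of $\sigma$.*

The minimizer $\theta_*$ of $f$ satisfies $\|\theta_*-L_0\|_2\le\sqrt{p/m}$ (Durmus and Moulines, 2019, Prop. 1). This gives the following consequence.

**Corollary 1.** *Let $\gamma=5M$, $\vartheta_0=\theta_*$ and $\varepsilon\in(0,1)$. With a suitable step-size, the accuracy $\varepsilon\sqrt{p/m}$ in $\mathsf W_2$ is reached after $C\kappa\varepsilon^{-2/3}\log(2/\varepsilon)$ iterations of RKLMC, or after $C\kappa\varepsilon^{-1}\log(2/\varepsilon)$ iterations of KLMC.*

Up to logarithms, the counts in Yu et al. (2023) are $\kappa\varepsilon^{-2/3}+\kappa^{7/6}\varepsilon^{-1/3}$ and $\kappa^{3/2}\varepsilon^{-1}$. They expected that improving the second would involve a non-synchronous coupling. We keep the synchronous one and use the co-coercivity of $\nabla f$: evaluating the gradient at a point displaced by $w$ then costs $\sqrt\kappa|w|$ rather than $\kappa|w|$. Their bounds retain the advantage of small explicit constants.

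## 3 Averaging over the midpoints

Let $\mathcal W$ be the $\sigma$-field generated by $W$ and the initial conditions. Consider $N$ replicas that share these variables and use independent sequences $(U_k)$. We write
$$\vartheta_n^{[N]}=\frac1N\sum_{i=1}^N\vartheta_n^{(i)},\qquad \vartheta_n^{[\infty]}=\mathbb E[\vartheta_n\mid\mathcal W].$$
The midpoints and the Gaussian integrals do not depend on $f$, so they can all be drawn before the first gradient is evaluated. Since the replicas are conditionally i.i.d.,
$$\|\vartheta_n^{[N]}-L_{nh}\|_2^2=\|\vartheta_n^{[\infty]}-L_{nh}\|_2^2+\frac1N\|\vartheta_n-\vartheta_n^{[\infty]}\|_2^2 .\tag{2}$$
Let $n_0\ge0$ be the smallest integer such that $e^{-c_1mn_0h}\|\vartheta_0-L_0\|_4\le\sigma$.

**Theorem 2.** *Under the conditions of Theorem 1, for all $n\ge n_0$ and $1\le N\le\infty$,*
$$\|\vartheta_n^{[N]}-L_{nh}\|_2\le C\sigma\Big\{N^{-1/2}+\kappa(\gamma\sigma^2)^{1/4}+e^{-cm(n-n_0)h}\Big\}.$$

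The middle term contributes an error of order $p^{3/4}h^{9/4}$. The theorem also shows that, up to this higher-order term, the error of one replica can be estimated by running a second one.

**Corollary 2.** *Under the same conditions, for $n\ge n_0$,*
$$0\le\|\vartheta_n-L_{nh}\|_2^2-\tfrac12\|\vartheta_n^{(1)}-\vartheta_n^{(2)}\|_2^2\le C\sigma^2\big\{\kappa^2\sqrt\gamma\,\sigma+e^{-cm(n-n_0)h}\big\}.$$

Indeed, by (2), the middle expression equals $\|\vartheta_n^{[\infty]}-L_{nh}\|_2^2$.

The proof of Theorem 2 is in Appendix B. Here is an informal account of the exponent, in units where $\gamma=1$. A replica stays at a distance of order $\sigma$ from the diffusion. The bias of the average is driven by the Taylor remainder of $\nabla f$ over this distance. Under Assumption 1, that remainder can itself be of order $\sigma$, so a pointwise bound gives no gain.

However, it is this large only if the Hessian varies on the scale $\sigma$. The diffusion crosses such variations quickly, and their effects largely cancel in time. Along a kinetic path, the time integral of an oscillation of wavelength $\sigma$ has size $\sqrt\sigma$. The bias should thus be $\sigma^{3/2}$.

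This gain of half a derivative is that of the velocity averaging lemma (Golse et al., 1988). The probabilistic version we need is modeled on an estimate of Davie (2007) for Brownian motion, and we prove it with constants free of the dimension. Since the displacement of a replica depends on the path, we also use the dyadic decomposition behind stochastic sewing (Lê, 2020), which was applied to numerical schemes by Butkovsky et al. (2021).

## 4 Matching lower bounds

The next theorem shows that the order $9/4$ cannot be improved, and that the benefit of averaging disappears when $\alpha$ is large.

**Theorem 3.** *There are universal constants $\eta_1,p_0,\alpha_0>0$ with the following property. Let $\kappa\ge2$, $\gamma=5M$, $\gamma h\le\eta_1$ and $p\ge p_0$.*

*(a) There is an $f\in C^\infty(\mathbb R^p)$ satisfying Assumption 1 such that, for every initialization,*
$$\liminf_{n\to\infty}\|\vartheta_n^{[\infty]}-L_{nh}\|_2\ge c\,\min(\alpha,\alpha^{3/2})/\sqrt M .$$

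*(b) If $\alpha\ge\alpha_0$, then $f$ can be chosen so that*
$$\liminf_{n\to\infty}\Big|\mathbb E\vartheta_n-\int\theta\,\pi(\mathrm d\theta)\Big|\ge c\,(\gamma h)^{3/2}\sqrt{p/m}.$$

**Corollary 3.** *Under these conditions, let $\mathcal E_N$ be the supremum of $\limsup_n\|\vartheta_n^{[N]}-L_{nh}\|_2$ over all $f$ satisfying Assumption 1. Then*
$$c\le\frac{\sqrt M\,\mathcal E_N}{\alpha/\sqrt N+\min(\alpha,\alpha^{3/2})}\le C\kappa^{7/4}.$$

Part (b) concerns only the mean. It therefore applies to time averages and to averages of replicas coupled in any manner, including antithetic ones. Together with Theorem 1, it shows that for $\alpha\ge\alpha_0$ the worst-case limiting $\mathsf W_2$-error of RKLMC is of order $\sigma$, uniformly in $\kappa$.

The closest earlier result is due to Chen, Chewi, Lu and Zhang (2026). They observed that, on an isotropic Gaussian target, the common midpoint makes the radius of the iterate fluctuate, and they deduced $\mathsf W_2$ lower bounds at bounded condition number. On their target the limiting mean is correct, and averaging removes the leading error.

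We use their radial fluctuation as the input of a nonlinear force acting on one additional coordinate. Oscillating potentials and a weakly confined auxiliary coordinate also appear in their lower bounds for Heun's method. The new conclusions here are the shift of the mean, its sharp dependence on $\kappa$, and the exponent in part (a).

## 5 Discussion of assumptions and outlook

**Cost.** Let $\kappa$ be bounded, and consider a pathwise accuracy $\varepsilon/\sqrt M$ with $\varepsilon\le1$. One chain needs about $p^{1/3}\varepsilon^{-2/3}$ steps per relaxation time. With $\varepsilon^{-2/3}$ replicas this becomes $p^{1/3}\varepsilon^{-4/9}$, and no number of replicas does better. The total work increases, in agreement with Cao et al. (2021).

If only the law of the output matters, other samplers have better guarantees (Chen, Chewi, Lu and Zhang, 2026; Chen, Chewi, Rakhlin and Zhang, 2026). Theorem 2 concerns the stronger requirement of following a given path.

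**Smoothness.** If $\nabla^2f$ is Lipschitz, the Taylor remainder is quadratic, and the argument of Section B.1 gives order $3$ in fixed dimension. This does not help in high dimension: the Hessian of the potential in Theorem 3(b) is Lipschitz with constant $CM^{3/2}/\alpha$. The potentials in Theorem 3 depend on $h$, so the lower bounds concern the class and not a fixed target.

**Condition number.** For $\alpha<\alpha_0$, our upper and lower bounds differ by a factor of up to $\kappa^{7/4}$. We have not determined the correct power in that regime. Nor do we treat small friction or the vanilla Langevin diffusion.

## Appendix A. The proof of the upper bound on the error of one replica

The change of variables $(\theta,v,t)\mapsto(\sqrt\gamma\,\theta,v/\sqrt\gamma,\gamma t)$ replaces $(\gamma,m,M,h,\sigma)$ by $(1,m/\gamma,M/\gamma,\gamma h,\sqrt\gamma\,\sigma)$. In all the appendices we therefore assume that $\gamma=1$, $M\le1/2$, and $h$ is below a small universal constant.

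### A.1 Proof of Theorem 1

For $0\le r<h$, define the interpolation
$$(\hat\vartheta_{t_k+r},\hat v_{t_k+r})=\mathbf E_rZ_k-\int_0^r\mathbf B_{r-s}\nabla f(Y_{t_k+s})\,\mathrm ds+\Xi_k(r).$$
It is measurable with respect to $\mathcal U_k$, the $\sigma$-field generated by $\mathcal W$ and $U_0,\dots,U_{k-1}$. At time $t_{k+1}$ it jumps by
$$\xi_k=\int_0^h\mathbf B_{h-r}\nabla f(Y_{t_k+r})\,\mathrm dr-h\mathbf B_{h-U_kh}\nabla f(Y_{t_k+U_kh}),\qquad\mathbb E[\xi_k\mid\mathcal U_k]=0 .$$
Set
$$\Delta_t=(D_t,u_t)=(\hat\vartheta_t-L_t,\hat v_t-V_t),\qquad w_t=Y_t-\hat\vartheta_t,\qquad G_t=\nabla f(Y_t)-\nabla f(L_t).$$
Between jumps,
$$\dot D=u,\qquad\dot u=-u-G.\tag{3}$$
As in Yu et al. (2023), we use the norm $|(D,u)|_*^2=|D+u|^2+|u|^2$, which is equivalent to the Euclidean one. With $\Xi_k^\theta$ the position component of $\Xi_k$, put
$$g_k=|u_{t_k}|+|G_{t_k}|,\qquad \Gamma_k=|\nabla f(L_{t_k})|+\sup_{r\le h}|V_{t_k+r}|+h^{-1}\sup_{r\le h}|\Xi_k^\theta(r)|,\qquad Q_k=g_k+\Gamma_k .$$
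These variables are $\mathcal U_k$-measurable. We need the following lemma, proved in Section A.2.

**Lemma 1.** *We have $\|\Gamma_k\|_4\le C\sqrt p$. For $t\in[t_k,t_{k+1})$,*
$$|Y_t-\vartheta_k|+|\vartheta_{k+1}-\vartheta_k|+|G_t-G_{t_k}|+|u_t-u_{t_k}|\le ChQ_k,\qquad|w_t|\le Ch^3Q_k,$$
*and $|\xi_k|_*\le b_k:=Ch^2Q_k$.*

Let $\mathcal D=\langle D+w,G\rangle$. Since $D+w=Y-L$, strong convexity and co-coercivity give $\mathcal D\ge m|D+w|^2$ and $|G|^2\le M\mathcal D\le\mathcal D/2$. In particular, $2|u||G|\le(\mathcal D+|u|^2)/\sqrt2$. By (3) and Young's inequality,
$$\frac12\frac{\mathrm d}{\mathrm dt}|\Delta|_*^2=-\mathcal D-|u|^2-2\langle u,G\rangle+\langle w,G\rangle\le-\frac14\big(\mathcal D+|u|^2\big)+C|w|^2.\tag{4}$$
We have $m|\Delta|_*^2\le C(\mathcal D+|u|^2+|w|^2)$. For small $h$, Lemma 1 also gives $hg_k^2\le C(\mathcal D+|u|^2)+Ch^3\Gamma_k^2$ on $[t_k,t_{k+1})$. Hence
$$\frac{\mathrm d}{\mathrm dt}|\Delta|_*^2\le-cm|\Delta|_*^2-chg_k^2+Ch^3\Gamma_k^2+C|w|^2.\tag{5}$$
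Integrate over the step. The term $-ch^2g_k^2$ absorbs the contributions of $g_k$ to $|w|^2$ and to $b_k^2$, so
$$|\Delta_{t_{k+1}-}|_*^2+4b_k^2\le e^{-cmh}|\Delta_{t_k}|_*^2+Ch^4\Gamma_k^2.\tag{6}$$

If $\xi$ is centered and $|\xi|_*\le b$, then for every fixed vector $z$,
$$\mathbb E|z+\xi|_*^j\le(|z|_*^2+4b^2)^{j/2},\qquad j\in\{2,4\}.\tag{7}$$
For $j=4$, this follows by expanding the left side, which is at most $|z|_*^4+6|z|_*^2b^2+4|z|_*b^3+b^4$.

Apply (7) conditionally on $\mathcal U_k$, then use (6) and the triangle inequality in $\mathbb L_{j/2}$. The numbers $x_k=\|\,|\Delta_{t_k}|_*\|_j$ satisfy
$$x_{k+1}^2\le e^{-cmh}x_k^2+Ch^4p .$$
Thus $x_n^2\le e^{-cmnh}x_0^2+Ch^3p/m$, which is the claim for RKLMC.

For KLMC, take $Y_t=\vartheta_k$ on $[t_k,t_{k+1})$. The interpolation has no jumps, the first displayed inequality of Lemma 1 still holds, and $|w_t|\le ChQ_k$. The right side of (5) is then at most $-cm|\Delta|_*^2+Ch^2\Gamma_k^2$. This gives $x_{k+1}^2\le e^{-cmh}x_k^2+Ch^3p$ and completes the proof. $\square$

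For RKLMC, (5) also gives $|\Delta_t|_*\le|\Delta_{t_k}|_*+Ch^2\Gamma_k$ inside a step. Since $g_k\le C|\Delta_{t_k}|$ and $h^{3/2}\sqrt p\le\sigma$, we obtain, for $t\ge n_0h$ and $k\ge n_0$,
$$\|\Delta_t\|_4\le C\sigma,\qquad\|Q_k\|_4\le Ch^{-3/2}\sigma,\qquad\|b_k\|_4\le C\sqrt h\,\sigma,\qquad\|w_t\|_4\le Ch^{3/2}\sigma.\tag{8}$$

### A.2 Proof of Lemma 1 (one-step estimates)

Integration by parts under $\pi$ gives $\int|\nabla f|^2\mathrm d\pi\le Mp$ and
$$\int|\nabla f|^4\mathrm d\pi=\int\operatorname{div}(|\nabla f|^2\nabla f)\,\mathrm d\pi\le M^2p(p+2).$$
The integral form of (1), stationarity and Doob's inequality then bound the $\mathbb L_4$ norm of $\sup_r|V_{t_k+r}|$ by $C\sqrt p$. Finally, $\Xi_k^\theta$ is the time integral of the velocity component of $\Xi_k$, whose $\mathbb L_4$ norm is at most $C\sqrt{hp}$. This proves the bound on $\Gamma_k$.

Since $|v_k|+|\nabla f(\vartheta_k)|\le Q_k$, the definition of the predictor gives $|Y_t-\vartheta_k|\le ChQ_k$. The same bound follows for $\nabla f(Y_t)-\nabla f(\vartheta_k)$, then for $\vartheta_{k+1}-\vartheta_k$ and $G_t-G_{t_k}$, and by (3) for $u_t-u_{t_k}$. The bound on $w$ follows from
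$$w_{t_k+r}=\int_0^r(1-e^{-(r-s)})\big(\nabla f(Y_{t_k+s})-\nabla f(\vartheta_k)\big)\,\mathrm ds .$$
The integrand defining $\xi_k$ varies by at most $ChQ_k$ over the step, which gives the last claim. $\square$

## Appendix B. The proof of the upper bound on the error of the average

If $\sigma>1$, Theorem 2 follows from Theorem 1, so we assume $\sigma\le1$. Write $H=\nabla^2f$ and
$$\mathcal T(x,z)=\nabla f(x+z)-\nabla f(x)-H(x)z=\int_0^1\big(H(x+rz)-H(x)\big)z\,\mathrm dr.\tag{9}$$

### B.1 Proof of Theorem 2

The main estimate is the following.

**Proposition 1.** *If $S\ge n_0h$ and $0<T\le1/8$, then*
$$\Big\|\mathbb E\Big[\int_S^{S+T}\mathcal T(L_t,D_t)\,\mathrm dt\Bigm|\mathcal W\Big]\Big\|_2\le CM\sigma^{3/2}.$$

The jumps of $\Delta$ are centered given $\mathcal W$. Hence $\bar\Delta=(\bar D,\bar u)=\mathbb E[\Delta\mid\mathcal W]$ is absolutely continuous, and
$$\dot{\bar D}=\bar u,\qquad\dot{\bar u}=-\bar u-H(L_t)\bar D-F_t,$$
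where
$$F_t=\mathbb E\big[\mathcal T(L_t,D_t)+\nabla f(Y_t)-\nabla f(\hat\vartheta_t)\bigm|\mathcal W\big].$$
Put $\Psi_t=\int_S^tF_s\,\mathrm ds$. Proposition 1, (8) and $h^{3/2}\le\sigma\le1$ give $\|\Psi_t\|_2\le CM\sigma^{3/2}$ for $t\in[S,S+1/8]$.

The calculation (4), with $G=H(L_t)\bar D$ and $w=0$, shows that the homogeneous system contracts $|\cdot|_*$ at rate $cm$. The pair $(\bar D,\bar u+\Psi)$ solves that system with forcing $(-\Psi,\Psi)$. By Duhamel's formula,
$$\|\,|\bar\Delta_{S+T}|_*\|_2\le e^{-cmT}\|\,|\bar\Delta_S|_*\|_2+CM\sigma^{3/2},\qquad T\le1/8.$$
Iterating from time $n_0h$ yields
$$\|\bar D_{nh}\|_2\le C\sigma e^{-cm(n-n_0)h}+C\kappa\sigma^{3/2}.$$
The last term of (2) is at most $C\sigma^2/N$ by Theorem 1. This proves Theorem 2. $\square$

### B.2 Proof of Proposition 1 (integrated Taylor remainder)

We use an averaging lemma, proved in Section B.3.

**Lemma 2.** *Let $(L,V)$ solve (1) from any deterministic state, and let $\varphi:\mathbb R^p\to\mathbb R^p$ be Borel with $|\varphi|\le1$. For $z\in\mathbb R^p$ and $\tau\le1/8$, the integral $I_\tau=\int_0^\tau(\varphi(L_t+z)-\varphi(L_t))\,\mathrm dt$ satisfies*
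$$|\mathbb EI_\tau|\le C|z|^{2/3},\qquad\|I_\tau\|_2\le C|z|^{1/2}\tau^{1/4}.$$

Let $\mathcal F_t$ be generated by the initial conditions, all the midpoints, and $W$ up to time $t$. The process $\Delta$ is adapted to this filtration, and $(L,V)$ is Markov with respect to it. Suppose that $z,y$ are $\mathcal F_s$-measurable. By (9) and Lemma 2, the variable $X=\int_s^{s+\tau}\mathcal T(L_t+z,y)\,\mathrm dt$ satisfies
$$|\mathbb E[X\mid\mathcal F_s]|\le CM|y|^{5/3},\qquad\mathbb E[|X|^2\mid\mathcal F_s]\le CM^2|y|^3\tau^{1/2}.\tag{10}$$

For $S\le s\le t\le S+T$, set
$$\omega(s,t)=\sigma^2\big(t-s+h\,\#\{k:s<t_k\le t\}\big).$$
This function is additive over adjacent intervals, and $\omega(S,S+T)\le\sigma^2$. The increment $D_t-D_s$ is the sum of $\int_s^tu_r\,\mathrm dr$ and of the position components of the intervening jumps. By (8) and repeated use of (7),
$$\|D_t-D_s\|_4^2\le C\omega(s,t).\tag{11}$$

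Divide $[S,S+T]$ into $2^j$ intervals of length $\tau_j=2^{-j}T$. Let $\Sigma_j$ be the integral in Proposition 1 with $D$ frozen at the left endpoint of each interval. Let $j_*$ be the smallest $j\ge0$ such that $\tau_j\le\sigma$.

By (10), $\|\Sigma_0\|_2\le CM\sigma^{3/2}$. The map $\mathcal T(x,\cdot)$ is $M$-Lipschitz, so (11) and the Cauchy–Schwarz inequality give
$$\Big\|\int_S^{S+T}\mathcal T(L_t,D_t)\,\mathrm dt-\Sigma_{j_*}\Big\|_2\le CM\tau_{j_*}2^{j_*/2}\sigma\le CM\sigma^{3/2}.$$

It remains to compare consecutive levels. Fix $1\le j\le j_*$ and write $\tau=\tau_j$. Let $[s_i,s_i+\tau]$ be the right halves of the intervals of level $j-1$; there are at most $1/\tau$ of them. Put
$$z_i=D_{s_i-\tau},\qquad y_i=D_{s_i}-z_i,\qquad\omega_i=\omega(s_i-\tau,s_i).$$
The definition of $\mathcal T$ gives
$$\Sigma_j-\Sigma_{j-1}=\sum_i\int_{s_i}^{s_i+\tau}\big(H(L_t+z_i)-H(L_t)\big)y_i\,\mathrm dt+\sum_i\int_{s_i}^{s_i+\tau}\mathcal T(L_t+z_i,y_i)\,\mathrm dt .$$

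*The first sum.* If a jump $\xi_k$ contributes to $y_i$, then $z_i$ and the whole path $L$ are $\mathcal U_k$-measurable. Its contribution therefore vanishes after conditioning on $\mathcal W$. We may thus replace $y_i$ by $\int_{s_i-\tau}^{s_i}u_r\,\mathrm dr$, whose $\mathbb L_4$ norm is at most $C\sigma\tau$. By Lemma 2, applied conditionally on $\mathcal F_{s_i}$, and Hölder's inequality, each resulting term has $\mathbb L_2$ norm at most $CM\sigma^{3/2}\tau^{5/4}$. Their sum is bounded by $CM\sigma^{3/2}\tau^{1/4}$.

*The second sum.* Subtract from the $i$th term its conditional mean given $\mathcal F_{s_i}$. The centered terms are orthogonal. By (10) and (11), the $\mathbb L_2$ norm of the whole sum is at most
$$CM\tau^{1/4}\Big(\sum_i\omega_i^{3/2}\Big)^{1/2}+CM\sum_i\omega_i^{5/6}\le CM\big(\sigma^{3/2}\tau^{1/4}+\sigma^{5/3}\tau^{-1/6}\big).$$

These bounds form geometric series in $j$. If $j_*\ge1$, then $\tau_{j_*}>\sigma/2$, so their total is at most $CM\sigma^{3/2}$. $\square$

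### B.3 Proof of Lemma 2 (averaging along a kinetic path)

*The mean.* Fix $t\le\tau$ and let $y(r)=zr^2/t^2$. On $[0,t]$, the process $(L+y,V+\dot y)$ solves (1), from the same initial state, with the additional drift
$$\ddot y+\dot y+\nabla f(L+y)-\nabla f(L).$$
Its norm is at most $5|z|/t^2$. By Girsanov's theorem and Pinsker's inequality, the laws of $L_t+z$ and $L_t$ are within $2|z|t^{-3/2}$ in total variation. Therefore
$$|\mathbb EI_\tau|\le2\int_0^\infty\min(1,2|z|t^{-3/2})\,\mathrm dt\le C|z|^{2/3}.$$

*A reference process.* Assume $z\ne0$, let $\mathbf e=z/|z|$, and decompose $W=W^\perp+\beta\mathbf e$. Let $(L',V')$ solve (1), from the same state, driven by $W^\perp$ alone. Define
$$X_t=\sqrt2\int_0^t\beta_s\,\mathrm ds,\qquad\tilde L=L'+X\mathbf e,\qquad\tilde V=V'+\sqrt2\,\beta\mathbf e .$$
Let $\tilde I_\tau$ be the integral $I_\tau$ computed along $\tilde L$.

For $0<s<t$, the Gaussian pair $(X_s,X_t)$ has variances $2s^3/3$ and $2t^3/3$, and its covariance matrix has determinant $s^3(t-s)^2(4t-s)/9$. If $g$ is its density and $\Lambda$ its precision matrix, then
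$$\int|\partial_1\partial_2g|\le2\sqrt{\Lambda_{11}\Lambda_{22}}\le4t^{1/2}s^{-3/2}(t-s)^{-2}.$$
Expand $|\tilde I_\tau|^2$ as a double integral and condition on $W^\perp$, which is independent of $X$. Moving both finite differences from $\varphi$ to $g$, we obtain
$$\mathbb E|\tilde I_\tau|^2\le8\int_0^\tau\!\!\int_s^\tau\min\Big(1,\frac{|z|^2\tau^{1/2}}{s^{3/2}(t-s)^2}\Big)\mathrm dt\,\mathrm ds\le64|z|\tau^{1/2}.$$

*Change of measure.* The process $(\tilde L,\tilde V)$ solves (1) with $\mathrm dW$ replaced by $\mathrm dW+\psi\,\mathrm dt$, where
$$\psi=\beta\mathbf e+\big(\nabla f(\tilde L)-\nabla f(L')\big)/\sqrt2,\qquad|\psi_t|\le2\sup_{s\le\tau}|\beta_s| .$$
Since $24\tau^2\le3/8<1/2$, the reflection principle gives $\mathbb E\exp(6\int_0^\tau|\psi|^2)\le C$. Novikov's condition holds. By the Cauchy–Schwarz inequality, the Girsanov density $\mathcal Z$ satisfies
$$\mathbb E\mathcal Z^2\le\Big(\mathbb E\exp\Big(6\int_0^\tau|\psi|^2\Big)\Big)^{1/2}\le C.$$
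Consequently,
$$\mathbb E|I_\tau|=\mathbb E[\mathcal Z|\tilde I_\tau|]\le C|z|^{1/2}\tau^{1/4}=:b .$$

*From the first to the second moment.* We use the John–Nirenberg argument. The last bound holds for every initial state and every shorter horizon. By the strong Markov property, $\mathbb E[|I_\tau-I_S|\mid\mathcal F_S]\le b$ for every stopping time $S\le\tau$. Hence $\mathbb E[|I_{S'}-I_S|\mid\mathcal F_S]\le2b$ for stopping times $S\le S'\le\tau$.

After any stopping time, the continuous process $I$ thus moves a further distance $4b$ before time $\tau$ with conditional probability at most $1/2$. Iterating gives $\mathbb P(|I_\tau|>4jb)\le2^{-j}$ for every integer $j\ge1$, and so $\|I_\tau\|_2\le Cb$. $\square$

## Appendix C. The proof of the lower bounds

Here $\gamma=1$ and $M=1/5$. The symbol $o(1)$ denotes a term that tends to zero in $\mathbb L_2$ as time tends to infinity, all other parameters being fixed.

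### C.1 Some preliminary results

Let $\lambda=3/20$, $\mu\in\{3m/2,\lambda\}$ and $1\le q\le p-1$. Put $\ell=C_0\sqrt q\,h^{3/2}$, where the universal constant $C_0\ge1$ is given by Lemma 4 below. For $(x,y)\in\mathbb R\times\mathbb R^q$, define
$$\rho(y)=\sqrt{q+|y|^2}-\sqrt{q+q/\lambda},\qquad\Phi(x,y)=\sqrt\mu\,x+\rho(y),$$
$$f(x,y)=\frac\mu2x^2+\frac\lambda2|y|^2+a\ell^2\sin\frac{\Phi(x,y)}\ell .\tag{12}$$
The small universal constant $a\le1/60$ is chosen later; until then, constants do not depend on it. Any remaining coordinates receive the potential $\lambda|\cdot|^2/2$. They evolve separately and will be ignored. Superscripts $x$ and $y$ denote components.

We have $|\nabla\rho|\le1$ and $0\preccurlyeq\nabla^2\rho\preccurlyeq q^{-1/2}\mathbf I_q$. Also $\ell\le\sqrt q$ for small $h$. The Hessian of the last term of (12), in a direction $(x',y')$, is therefore at most
$$2a\mu x'^2+3a|y'|^2\le\tfrac13(\mu x'^2+\lambda|y'|^2)$$
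in absolute value. So the eigenvalues of $\nabla^2f$ lie in $[2\mu/3,4\lambda/3]\subset[m,M]$. Appendix A applies with $\sigma$ of order $\ell/\sqrt\mu$.

Let $K$ solve $\ddot K+\dot K+\mu K=0$ with $K(0)=0$ and $\dot K(0)=1$, and extend it by zero to negative times. Since $\mu<1/4$, this function is nonnegative, Lipschitz and exponentially decaying, with integral $1/\mu$. For $T=nh$ and a path $P$, put
$$J(P)=\int_0^TK(T-t)\cos\frac{\Phi(P_t)}\ell\,\mathrm dt .$$
Take conditional expectations in the $x$-component of (3), and recall that the jumps are centered. Duhamel's formula and (8) give, in $\mathbb L_2$,
$$\mathbb E[D_T^x\mid\mathcal W]=a\ell\sqrt\mu\;\mathbb E[J(L)-J(Y)\mid\mathcal W]+O(h^{3/2}\ell/\sqrt\mu)+o(1).\tag{13}$$

We compare with the Gaussian target obtained for $a=0$. Let $(L^\circ,V^\circ)$ be its stationary diffusion, driven by $W$. Its initial state is taken independent of all other variables and is added to $\mathcal W$, which does not affect (13). Let $Y^\circ$ be the predictor of the corresponding chain, started from $(L_0^\circ,V_0^\circ)$ and using the same midpoints. Applying (8) to each block gives, for all $t\ge0$,
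$$\sqrt\mu\,\|Y_t^{\circ x}-L_t^{\circ x}\|_4\le Ch^{3/2},\qquad\|Y_t^{\circ y}-L_t^{\circ y}\|_4\le C\sqrt q\,h^{3/2}.\tag{14}$$
The next two lemmas are proved in Section C.4.

**Lemma 3.** *We have $Y_t=Y_t^\circ+R_t+o(1)$, where $\sqrt\mu|R_t^x|+|R_t^y|\le Ca\ell$ almost surely. If $\mu=\lambda$, then also $|R_t-R_{t_k}|\le Ca\ell h$ on $[t_k,t_{k+1}]$. The same statements hold for $L-L^\circ$, with another process $R$.*

**Lemma 4.** *There are universal constants $C_0\ge1$ and $c_0>0$ such that, for small $h$, all $q\ge1$ and all $t\ge1$, the variable $\delta_t=(\rho(Y_t^{\circ y})-\rho(L_t^{\circ y}))/\ell$ satisfies $\mathbb E[1-\cos\delta_t]\ge c_0$.*

### C.2 Proof of Theorem 3(b)

Take $\mu=3m/2$ and $q=p-1$. Since $|\rho(y)|\le\big||y|^2-q/\lambda\big|/\sqrt q$, we have $\|\Phi(L_t^\circ)\|_2\le C$. By (14) and Lemma 3, in $\mathbb L_1$,
$$\Phi(L_t)/\ell=O(a+1/\ell)+o(1),\qquad\Phi(Y_t)/\ell=\delta_t+O(a+1/\ell)+o(1).$$
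Choose $a$ small and $\alpha_0$ large, noting that $\ell\ge c\alpha$. Lemma 4 then gives, for all large $t$,
$$\mathbb E\big[\cos(\Phi(L_t)/\ell)-\cos(\Phi(Y_t)/\ell)\big]\ge c_0/2 .$$
Take expectations in (13), and use $K\ge0$ and $\int K=1/\mu$. For small $h$, we find
$$\liminf_n\mathbb ED_{nh}^x\ge(c_0a/2-Ch^{3/2})\,\ell/\sqrt\mu\ge c\,h^{3/2}\sqrt{p/m}.$$
Since $L_{nh}\sim\pi$, this is the claim. $\square$

### C.3 Proof of Theorem 3(a)

For $\alpha\ge\alpha_0$, the claim follows from part (b). For $\alpha<\alpha_0$, take $\mu=\lambda$. We shall find universal constants $\ell_0\le1$ and $q_0$ such that
$$\liminf_n\|\mathbb E[D_{nh}^x\mid\mathcal W]\|_2\ge c\ell^{3/2}\qquad\text{if }\ell\le\ell_0\text{ and }q\ge q_0.\tag{15}$$
This suffices. Indeed, let $q=\min(p-1,\lfloor\ell_0^2/(C_0^2h^3)\rfloor)$. For $p>q_0$ and small $h$, this choice satisfies both conditions in (15), and $\ell\ge c\alpha$.

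**Step 1: Gaussian estimates.** Let $\mathcal G$ be generated by the midpoints and by the $y$-components of $W$ and $(L_0^\circ,V_0^\circ)$. The paths $L^{\circ y}$ and $Y^{\circ y}$ are $\mathcal G$-measurable. Given $\mathcal G$, the paths $L^{\circ x}$ and $Y^{\circ x}$ are jointly Gaussian and centered.

The autocovariance of $L^{\circ x}$ at lag $r\ge0$ is $\int_r^\infty K\ge0$. Hence
$$\mathbb E(L_t^{\circ x}-L_s^{\circ x})^2=2\int_0^{|t-s|}K\ge c\min(|t-s|,1)^2,\qquad\mathbb E(L_t^{\circ x}+L_s^{\circ x})^2\ge c.\tag{16}$$
Let $\epsilon_t=\mathbb E[(Y_t^{\circ x}-L_t^{\circ x})^2\mid\mathcal G]^{1/2}$. By (14), $\|\epsilon_t\|_4\le C\ell/\sqrt q$. For $P,P'\in\{L^\circ,Y^\circ\}$, set
$$e_{s,t}^\pm=\exp\Big(-\frac\lambda{2\ell^2}\,\mathbb E\big[(P_t^x\pm P_s'^{\,x})^2\mid\mathcal G\big]\Big).$$
The conditional standard deviation in this formula differs by at most $\epsilon_s+\epsilon_t$ from its value for $P=P'=L^\circ$. Combining (16) with Markov's inequality for the fourth moment gives
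$$\|e_{s,t}^-\|_2\le C\min\Big(1,\frac{\ell^2}{(t-s)^2}\Big)+C\ell^2,\qquad\|e_{s,t}^+\|_2\le C\ell^2.\tag{17}$$

**Step 2: removing the perturbation.** We claim that
$$\|J(Y)-J(Y^\circ)\|_2+\|J(L)-J(L^\circ)\|_2\le Ca\sqrt\ell+o(1).\tag{18}$$
Fix $P\in\{L^\circ,Y^\circ\}$, and let $R$ be the corresponding process of Lemma 3. Consider $X=\int g(t)e^{\mathrm i\Phi(P_t)/\ell}\mathrm dt$, where $g$ is deterministic, bounded by one, and supported on an interval of length at most one. By (17), $\|\mathbb E[|X|^2\mid\mathcal G]\|_2\le C\ell$. Thus, for every $\mathcal G$-measurable $\Lambda$,
$$\|\Lambda X\|_2\le C\|\Lambda\|_4\sqrt\ell.\tag{19}$$

The difference $J(P+R)-J(P)$ is the real part of
$$\int_0^TK(T-t)e^{\mathrm i\Phi(P_t)/\ell}A_t\,\mathrm dt,\qquad A_t=e^{\mathrm i(\Phi(P_t+R_t)-\Phi(P_t))/\ell}-1 .$$
Lemma 3 and the bounds on the derivatives of $\rho$ give $|A_t|\le Ca$. They also give, on $[t_k,t_{k+1}]$,
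$$|A_t-A_{t_k}|\le Cah\Lambda_k,\qquad\Lambda_k=1+\sup_{t_k\le t\le t_{k+1}}\frac{|P_t^y-P_{t_k}^y|}{h\sqrt q}.$$
The variable $\Lambda_k$ is $\mathcal G$-measurable. Lemma 1 and (8), applied to the Gaussian $y$-block, show that $\|\Lambda_k\|_4\le C$.

Cut $[0,T]$ into blocks of $\lfloor1/h\rfloor$ steps, one of which may be shorter. On each block, replace $A_t$ by its value at the preceding grid point, and then sum by parts using (19). The contribution of the block has $\mathbb L_2$ norm at most $Ca(h+\sqrt\ell)$ times the supremum of $K(T-\cdot)$ on it. These suprema have a bounded sum, and $h\le\sqrt\ell$. This proves (18).

**Step 3: the main term.** Let $P\in\{L^\circ,Y^\circ\}$ and $P'=L^\circ$. The product formula for cosines and (17) give
$$2\,\mathbb E[J(L^\circ)J(P)]=\iint_{[0,T]^2}K(T-s)K(T-t)F_P(s,t)\,\mathrm ds\,\mathrm dt+O(\ell^2),$$
where
$$F_P(s,t)=\mathbb E\Big[e_{s,t}^-\cos\frac{\rho(P_t^y)-\rho(L_s^{\circ y})}\ell\Big].$$
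In particular, $\|J(L^\circ)\|_2^2\le C\ell$.

Let $\zeta_t=\langle\nabla\rho(L_t^{\circ y}),V_t^{\circ y}\rangle$ be the time derivative of $\rho(L_t^{\circ y})$. Then $\mathbb E\zeta_t^2\le1$, and Itô's formula gives
$$\mathrm d\zeta_t=\Big(\frac{|V_t^{\circ y}|^2-\lambda|L_t^{\circ y}|^2-\zeta_t^2}{\sqrt{q+|L_t^{\circ y}|^2}}-\zeta_t\Big)\mathrm dt+\sqrt2\,\langle\nabla\rho(L_t^{\circ y}),\mathrm dW_t^y\rangle .$$
The variable $|V_t^{\circ y}|^2-\lambda|L_t^{\circ y}|^2$ is centered, with variance $4q$. The drift is therefore bounded in $\mathbb L_1$, uniformly in $q$. It follows that $\|\zeta_t-\zeta_s\|_1\le C|t-s|^{1/2}$ for $|t-s|\le1$.

Fix $1\le B\le1/\ell$ and substitute $s=t-\ell r$. By (17), the region $|r|>B$ contributes $O(\ell/B)$. The region $t<1$ contributes $o(1)$. In the remaining region, we have in $\mathbb L_1$
$$e_{s,t}^-=e^{-\lambda r^2/2}+O_B(\ell+q^{-1/2}),\qquad\frac{\rho(L_t^{\circ y})-\rho(L_s^{\circ y})}\ell=r\zeta_t+O_B(\sqrt\ell),$$
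where $O_B$ allows constants depending on $B$. The first relation uses (16), $K(r)=r+O(r^2)$ for $r\ge0$, and the bound on $\epsilon_t$. Also $K(T-s)=K(T-t)+O(\ell B)$. Finally,
$$\int_{\mathbb R}e^{-\lambda r^2/2}\cos(r\zeta+\delta)\,\mathrm dr=\sqrt{2\pi/\lambda}\;e^{-\zeta^2/(2\lambda)}\cos\delta .$$
Subtracting the formulas for $P=L^\circ$ and $P=Y^\circ$, we arrive at
$$\begin{aligned}\frac1\ell\,\mathbb E\big[J(L^\circ)\big(J(L^\circ)-J(Y^\circ)\big)\big]={}&\sqrt{\frac\pi{2\lambda}}\int_1^TK(T-t)^2\,\mathbb E\big[e^{-\zeta_t^2/(2\lambda)}(1-\cos\delta_t)\big]\mathrm dt\\&+O(1/B)+O_B(\sqrt\ell+q^{-1/2})+o(1).\end{aligned}$$

We have $\mathbb P(\zeta_t^2>4/c_0)\le c_0/4$. By Lemma 4, the expectation under the integral is thus at least $e^{-2/(\lambda c_0)}c_0/2$. Choose $B$ large, and then $\ell_0$ small and $q_0$ large. The right side is then at least $c$ for large $T$. Since $J(L^\circ)$ is $\mathcal W$-measurable and has norm at most $C\sqrt\ell$, the Cauchy–Schwarz inequality gives
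$$\|\mathbb E[J(L^\circ)-J(Y^\circ)\mid\mathcal W]\|_2\ge c\sqrt\ell .$$

**Step 4: conclusion.** Combine the last inequality with (18) and (13). Since $\ell\ge h^{3/2}$,
$$\liminf_n\|\mathbb E[D_{nh}^x\mid\mathcal W]\|_2\ge\big(ca-Ca^2-Ch^{3/4}\big)\ell^{3/2}.$$
Choosing first $a$ and then $h$ small proves (15). $\square$

### C.4 Proofs of the technical lemmas

**Proof of Lemma 3 (response to a bounded force).** Consider either block, with curvature $\nu\in\{\mu,\lambda\}$. Regard the gradient of the last term of (12) as an external force. Its norm is at most $F$, where $F=a\ell\sqrt\mu$ in the $x$-block and $F=a\ell$ in the $y$-block.

The difference $(d,u)$ between the two chains obeys a linear recursion. Without the force, and for every value of $U_k$, one step maps
$$d+u\mapsto d+u-h\nu d+O\big(h^2\nu(|u|+\nu|d|)\big),\qquad u\mapsto u-h(u+\nu d)+O\big(h^2(|u|+\nu|d|)\big).$$
So $|(d,u)|_*^2$ changes by
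$$-2h\big(\nu|d|^2+|u|^2+2\nu\langle d,u\rangle\big)+O(h^2)\big(\nu|d|^2+|u|^2\big).$$
As $\nu\le3/20$, the step contracts $|\cdot|_*$ by a factor $1-c\nu h$ when $h$ is small.

The force adds a vector of norm at most $ChF$ at each step. By linearity, the difference is the sum of a term due to the initial conditions, which is $o(1)$, and a forced term bounded by $CF/\nu$. Let $R_t$ be the forced part of the difference of the predictors. The update formulas give $|R_t|\le CF/\nu$ and $|R_t-R_{t_k}|\le ChF/\nu$ on $[t_k,t_{k+1}]$.

For the diffusions, the forced part is the convolution of the force with the kernel $K$ of curvature $\nu$. Both $K$ and $|\dot K|$ have integral at most $C/\nu$, which gives the same bounds. $\square$

**Proof of Lemma 4 (radial displacement).** We work in the Gaussian $y$-block and drop the superscripts. First consider a single coordinate, and let $\mathbf A(D,u)=(u,-u-\lambda D)$. By (3) and (8), in $\mathbb L_2$,
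$$Y_t-L_t=\sum_{k:\,t_{k+1}\le t}\big[e^{(t-t_{k+1})\mathbf A}\xi_k\big]^\theta+O(h^3),\tag{20}$$
where $[\cdot]^\theta$ is the position component.

Uniformly in $r<h$, we have $Y_{t_k+r}=L_{t_k}+rV_{t_k}+O(h^{3/2})$ in $\mathbb L_2$. Also $\mathbf B_{h-r}g=((h-r)g,(1-h+r)g)+O(h^2|g|)$. Substituting in the definition of $\xi_k$ gives
$$\xi_k=\lambda h^2\big(U_k-\tfrac12\big)\big(L_{t_k},\,-L_{t_k}-V_{t_k}\big)+O(h^{5/2}).$$
Since $\mathbb EL_t^2=1/\lambda$, it follows that, for $h\le t-t_k\le1$,
$$\mathbb E\Big[\big(U_k-\tfrac12\big)L_t\big[e^{(t-t_{k+1})\mathbf A}\xi_k\big]^\theta\Big]=\frac{h^2}{12}\big(1+O(t-t_k+\sqrt h)\big).$$
This is at least $h^2/24$ if $h$ is small and $t-t_k\le t_*$, for a small universal $t_*$. For $j\ne k$, we have $\mathbb E[(U_k-\frac12)L_t\xi_j]=0$, as is seen by conditioning on $\mathcal U_{\max(j,k)}$.

Let $\Theta=\sqrt h\sum_k(U_k-\frac12)$, where the sum runs over the $k$ with $h\le t-t_k\le t_*$. Then $\|\Theta\|_2\le1$ and $\Theta$ is independent of $L$. Using (20) and adding the $q$ coordinates, we get
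$$\mathbb E\big[\Theta\,\langle L_t,Y_t-L_t\rangle\big]\ge cq\,h^{3/2}.$$
Now $L_t=\sqrt{q+|L_t|^2}\,\nabla\rho(L_t)$ and $\|\Theta\sqrt{q+|L_t|^2}\|_2\le C\sqrt q$. By the Cauchy–Schwarz inequality,
$$\|\langle\nabla\rho(L_t),Y_t-L_t\rangle\|_2\ge c\sqrt q\,h^{3/2}.\tag{21}$$

The Taylor remainder of $\rho$ is at most $|Y_t-L_t|^2/(2\sqrt q)$. By (14), its $\mathbb L_2$ norm is at most $C\sqrt q\,h^3$. Hence
$$c/C_0\le\|\delta_t\|_2\le\|\delta_t\|_4\le C/C_0,$$
with $c$ and $C$ independent of $C_0$. The inequality $1-\cos\delta\ge\delta^2/2-\delta^4/24$ proves the lemma once $C_0$ is large enough. $\square$

### C.5 Proof of Corollary 3

The upper bound follows from Theorem 1 when $\alpha\ge1$, and from Theorem 2 when $\alpha\le1$.

By (2) and Theorem 3(a), $\mathcal E_N\ge c\min(\alpha,\alpha^{3/2})$. For the other term, take $f=\lambda|\cdot|^2/2$ on $\mathbb R^p$. The initial condition contributes $o(1)$, as in Lemma 3. By (21) with $q=p$, one replica has limiting error at least $c\alpha$. By (20), the conditional mean of this error has norm at most $Ch^{3/2}\alpha+o(1)$. For small $h$, the last term of (2) is therefore at least $c\alpha^2/N$ in the limit. Thus $\mathcal E_N\ge c\alpha/\sqrt N$, and the two lower bounds together give the claim. $\square$
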